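# On a short proof of a local duality principle for the Ginzburg–Landau system in superconductivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of Botelho's local duality principle for the Ginzburg–Landau energy with a magnetic potential. At a $C^1$ critical point, the conclusions are read off from an identity which writes the duality gap as a signed sum of three squares. The convexification constant is only required to satisfy $K>8\alpha\|\phi_0\|_\infty^2$. Because of gauge invariance, the original hypothesis of a positive second variation cannot hold literally. In the last section we show that the principle remains valid, with the dual second variation positive modulo the phase, when positivity is assumed only after fixing the gauge and the phase.

## 1 Introduction

Our subject is the main result of Botelho [4], the duality principle for a local extremal context stated there as Theorem 4.1. The other results of [4] are neither used nor discussed.

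The dual functional in [4] combines the complementary energy approach of Bielski and Telega [3] with Toland's duality for differences of convex functionals [11]. The proof writes out both Euler–Lagrange systems and differentiates the dual functional in each of its three variables. It then differentiates an implicitly defined maximizer and combines several operator quotients. That the inner supremum is attained at the stationary point is taken for granted. The same scheme appears in [5, Theorem 2.1] for a discretized real model, and we know of no other proof.

We replace these computations by a completion of squares. The squares vanish at the critical point, which gives the first order statements all at once. The Cauchy–Schwarz inequality controls the inner supremum, and one Taylor expansion gives the primal and the dual local minimum together. The equation for the magnetic potential is never written down.

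The ingredients are classical. The Lagrangian $\ell$ below is the usual one for Toland's duality (see Auchmuty [2]), and the inversion of gradients is that of Legendre duality (see Ekeland [7]). Dualizing a quartic energy through a quadratic strain is familiar from [3] and from Gao and Strang [8]. Writing a duality gap through squares goes back to Prager and Synge [10]. For general correspondences between primal and dual critical points, see also [9]. Our contribution is the resulting argument for the constrained functional of [4].

We now fix the setting. Let $\Omega,\Omega_1\subset\mathbb R^3$ be bounded Lipschitz domains, with $\Omega_1$ convex and $\overline\Omega\subset\Omega_1$. Given $\alpha,\beta,\gamma,\rho>0$ and $B_0\in C^1(\overline{\Omega_1};\mathbb R^3)$, the energy is

$$J(\phi,A)=\frac\gamma2\int_\Omega|\nabla\phi-i\rho A\phi|^2dx+\frac\alpha2\int_\Omega(|\phi|^2-\beta)^2dx+m(A),$$

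where $m(A)=\frac1{8\pi}\int_{\Omega_1}|\operatorname{curl}A-B_0|^2dx$. We put

$$U_1=C^1(\overline\Omega;\mathbb C),\qquad U_2=C^1(\overline{\Omega_1};\mathbb R^3),\qquad U=U_1\times U_2,$$

$$H=W^{1,2}(\Omega;\mathbb C),\qquad X=H\times W^{1,2}(\Omega_1;\mathbb R^3).$$

Since $W^{1,2}\subset L^4$, the functional $J$ is a continuous polynomial on $X$. Since $U$ is dense in $X$, a critical point in $U$ is also critical in $X$.

All spaces are regarded as real. We write $\langle f,g\rangle=\operatorname{Re}\int_\Omega\bar fg\,dx$, and use the same brackets for the duality between $H$ and $H^*$.

## 2 The dual functional and an identity for the duality gap

For $K>0$ we have $J=F-G$, where

$$F(\phi,A)=\frac\gamma2\int_\Omega|\nabla\phi-i\rho A\phi|^2dx+\frac K2\|\phi\|_2^2=\frac12\langle L_A\phi,\phi\rangle,$$

$$G(\phi,A)=\frac K2\|\phi\|_2^2-\frac\alpha2\int_\Omega(|\phi|^2-\beta)^2dx-m(A).$$

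For $A\in U_2$, the symmetric operator $L_A:H\to H^*$ is invertible by the Lax–Milgram theorem. It is polynomial in $A$, so $R_A=L_A^{-1}$ is smooth in $A$. The polar functional of $F$ is $F^*(v,A)=\frac12\langle R_Av,v\rangle$.

Let

$$E=\{w\in C(\overline\Omega;\mathbb R):K-2w>K/2\text{ in }\overline\Omega\}.$$

For $(v,w,A)\in L^2(\Omega;\mathbb C)\times E\times U_2$, the dual functionals of [4] are

$$J^*(v,w,A)=-F^*(v,A)+\int_\Omega\Big(\frac{|v|^2}{2(K-2w)}-\frac{w^2}{2\alpha}-\beta w\Big)dx+m(A),$$

$$J_1^*(v,A)=\sup_{w\in E}J^*(v,w,A).$$

Finally, for $\phi\in L^4(\Omega;\mathbb C)$ we set

$$\sigma(\phi)=\alpha(|\phi|^2-\beta),\qquad T(\phi)=(K-2\sigma(\phi))\phi,$$

$$\ell(\phi,v,A)=\langle\phi,v\rangle-G(\phi,A)-F^*(v,A).$$

**Lemma 2.1.** *Let $(v,w,A)\in L^2\times E\times U_2$. For $\phi\in L^4$,*

$$J^*(v,w,A)=\ell(\phi,v,A)+\int_\Omega\Big(\frac{|v-(K-2w)\phi|^2}{2(K-2w)}-\frac{(w-\sigma(\phi))^2}{2\alpha}\Big)dx,\tag{1}$$

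*and for $\phi\in H$,*

$$\ell(\phi,v,A)=J(\phi,A)-F(\phi-R_Av,A).\tag{2}$$

*If $\phi\in C(\overline\Omega;\mathbb C)$ and $\kappa=K-8\alpha\|\phi\|_\infty^2>0$, then $\sigma(\phi)\in E$ and*

$$0\le J_1^*(v,A)-\ell(\phi,v,A)\le\kappa^{-1}\|v-T(\phi)\|_2^2.\tag{3}$$

*Proof.* On expanding the squares in (1), the terms $w|\phi|^2$ cancel and the integrand becomes

$$\frac{|v|^2}{2(K-2w)}-\frac{w^2}{2\alpha}-\beta w-\operatorname{Re}(\bar\phi v)+\frac K2|\phi|^2-\frac\alpha2(|\phi|^2-\beta)^2.$$

This gives (1). The expansion $F(\phi-R_Av,A)=F(\phi,A)-\langle\phi,v\rangle+F^*(v,A)$ gives (2).

If $\kappa>0$, then $\sigma(\phi)<K/8$, so $\sigma(\phi)\in E$. The choice $w=\sigma(\phi)$ in (1) gives the lower bound in (3).

For arbitrary $w\in E$, put $h=v-T(\phi)$ and $k=w-\sigma(\phi)$. By the Cauchy–Schwarz inequality,

$$|v-(K-2w)\phi|^2=|h+2k\phi|^2\le(\kappa+8\alpha|\phi|^2)\Big(\frac{|h|^2}\kappa+\frac{k^2}{2\alpha}\Big).$$

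Since $\kappa+8\alpha|\phi|^2\le K<2(K-2w)$, the integrand in (1) is at most $|h|^2/\kappa$. ∎

## 3 The local duality principle

In the next theorem only the last item requires a sign for the second variation.

**Theorem 3.1.** *Let $(\phi_0,A_0)\in U$ satisfy $\delta J(\phi_0,A_0)=0$ and $\|\phi_0\|_\infty\le K_2$. Denote by $Q$ the quadratic form $\delta^2J(\phi_0,A_0)$ on $X$, and put*

$$J_0=J(\phi_0,A_0),\qquad\hat w=\sigma(\phi_0),\qquad\hat v=T(\phi_0),\qquad L=L_{A_0},\qquad R=R_{A_0}.$$

*(i) If $\hat w\in E$, then $J^*(\hat v,\hat w,A_0)=J_0$ and $\delta J^*(\hat v,\hat w,A_0)=0$.*

*For the remaining items assume $K>8\alpha K_2^2$, which implies $\hat w\in E$.*

*(ii) $J_1^*(\hat v,A_0)=J_0$ and $\delta J_1^*(\hat v,A_0)=0$.*

*(iii) The functional $J_1^*(\cdot,A_0)$ is smooth near $\hat v$ in $C(\overline\Omega;\mathbb C)$. Its second variation at $\hat v$, extended by continuity to $L^2$, is*

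$$Q^*(h)=Q(\eta,0)+\langle M^{-1}(h-M\eta),h-M\eta\rangle,\qquad\eta=Rh,\tag{4}$$

*where $M=T'(\phi_0)$ is a bounded symmetric multiplication operator with $M\ge K/4$.*

*(iv) For all $(v,A)\in L^2\times U_2$ we have $J_1^*(v,A)\ge\tilde J(R_Av,A)$, where*

$$\tilde J(\phi,A)=J(\phi,A)-2\alpha\int_\Omega(|\phi|-|\phi_0|)^4dx.$$

*(v) Suppose $\delta^2J(\phi_0,A_0)>0$, in the sense that $Q$ is coercive on $X$. Then $Q^*$ is coercive on $L^2$, and for some $r,r_1>0$,*

$$\begin{aligned}J(\phi_0,A_0)&=\min_{B_r(\phi_0,A_0)}J=\inf_{v\in B_{r_1}(\hat v)}J_1^*(v,A_0)=J_1^*(\hat v,A_0)\\&=\inf_{v\in B_{r_1}(\hat v)}\ \sup_{w\in E}J^*(v,w,A_0)=J^*(\hat v,\hat w,A_0).\end{aligned}\tag{5}$$

*The balls are those of $X$ and $L^2$. Hence (5) also holds for small balls in stronger norms, such as that of $C^1$.*

*Proof.* The variation of $J$ in $\phi$ gives $L\phi_0=T(\phi_0)$, that is, $R\hat v=\phi_0$.

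(i) Take $\phi=\phi_0$ in (1) and (2). The three squared quantities are

$$v-(K-2w)\phi_0\in L^2,\qquad w-\hat w\in L^2,\qquad\phi_0-R_Av\in H.$$

They depend smoothly on $(v,w,A)$ and vanish at $(\hat v,\hat w,A_0)$. If $d$ is the distance to this point in $L^2\times C(\overline\Omega)\times U_2$, it follows that

$$J^*(v,w,A)=\ell(\phi_0,v,A)+O(d^2)=J(\phi_0,A)+O(d^2)=J_0+O(d^2).$$

The last step uses $\delta J(\phi_0,A_0)=0$.

(ii) By (3), the same line holds with $J_1^*(v,A)$ on the left and $w=\hat w$.

(iii) The map $T$ is a polynomial on $C(\overline\Omega;\mathbb C)$, and

$$M\eta=(K-2\hat w)\eta-4\alpha\operatorname{Re}(\bar\phi_0\eta)\phi_0.$$

At each point this is a symmetric map of $\mathbb R^2$ with eigenvalues at least $K-6\alpha K_2^2>K/4$. By the inverse function theorem, $T$ has a smooth local inverse sending $\hat v$ to $\phi_0$.

For $\phi$ uniformly close to $\phi_0$, (3) shows that $J_1^*(\cdot,A_0)$ is differentiable at $v=T(\phi)$, with the same gradient as $\ell(\phi,\cdot,A_0)$. This gradient is $\phi-Rv=T^{-1}(v)-Rv$, which is smooth in $v$. Therefore

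$$Q^*(h)=\langle(M^{-1}-R)h,h\rangle,\qquad\text{while}\qquad Q(\eta,0)=\langle(L-M)\eta,\eta\rangle.$$

Expanding the last term of (4) and using $L\eta=h$, we obtain (4).

(iv) For $\phi\in U_1$ choose $w=\min\{\sigma(\phi),2\alpha K_2^2\}$, which lies in $E$ because $2\alpha K_2^2<K/4$. From $|\phi|^2\le2K_2^2+2(|\phi|-|\phi_0|)^2$ we get

$$0\le\sigma(\phi)-w\le2\alpha(|\phi|-|\phi_0|)^2.$$

Thus (1) and (2) give $J_1^*(v,A)\ge\tilde J(\phi,A)-F(\phi-R_Av,A)$. Now let $\phi\to R_Av$ in $H$.

(v) The coercivity of $Q^*$ follows from (4) and $\|h\|_2\le\|h-M\eta\|_2+\|M\|\,\|\eta\|_2$.

The term subtracted in $\tilde J$ is at most $2\alpha\|\phi-\phi_0\|_4^4$. Hence Taylor's formula gives, for small $\xi\in X$,

$$\tilde J((\phi_0,A_0)+\xi)=J_0+\tfrac12Q(\xi)+O(\|\xi\|_X^3)\ge J_0.\tag{6}$$

So $J\ge\tilde J\ge J_0$ near $(\phi_0,A_0)$. As $R:L^2\to H$ is bounded, we also have $J_1^*(v,A_0)\ge\tilde J(Rv,A_0)\ge J_0$ for $v$ near $\hat v$. Together with (i) and (ii), this is (5). ∎

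**Remark 3.2.** Items (i), (ii) and (v) contain all the conclusions of [4, Theorem 4.1], whose variables $v_1^*,v_0^*$ are our $v,w$. The dual point there is $-\hat v$, which makes no difference because $J^*$ is even in $v$. As in the computations of [4], $(v_1^*)^2$ is read as $|v_1^*|^2$. The minus sign in the pairing displayed in the introduction of [4] amounts to conjugating the dual variable.

Two assumptions of [4] were not needed: that $A_0$ is in the London gauge, and that $K$ is sufficiently large beyond $K>8\alpha K_2^2$.

## 4 The principle modulo gauge transformations

This section repairs a defect in the original statement. For real $\chi\in W^{2,2}(\Omega_1)$, both $J$ and $\tilde J$ are invariant under

$$(\phi,A)\mapsto(e^{i\rho\chi}\phi,A+\nabla\chi).$$

At a critical point this forces $Q(i\rho\chi\phi_0,\nabla\chi)=0$. Taking $\chi=x_1$, we see that $Q$ is never positive definite on all of $U$. Thus the hypothesis $\delta^2J>0$ of [4] and of item (v) is void if read literally, whether it means coercivity or mere positivity. The proof above makes no use of this fact, and items (i)–(iv) are unaffected.

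The usual remedy is to require positivity only transversally to the symmetries (see, for example, [6] for the phase). Define

$$N=\{(\eta,a)\in X:\ \langle\eta,i\phi_0\rangle=0,\ \operatorname{div}a=0\text{ in }\Omega_1,\ a\cdot\mathbf n=0\text{ on }\partial\Omega_1\}.$$

To fix the gauge we use the following standard fact [1, Theorem 2.17]. On the bounded convex domain $\Omega_1$, every $a\in L^2$ with $\operatorname{curl}a\in L^2$, $\operatorname{div}a=0$ and $a\cdot\mathbf n=0$ belongs to $W^{1,2}$, and

$$\|a\|_{1,2}\le C(\|a\|_2+\|\operatorname{curl}a\|_2).\tag{7}$$

**Theorem 4.1.** *Let $(\phi_0,A_0)\in U$ be a critical point of $J$ with $\|\phi_0\|_\infty\le K_2$, and let $K>8\alpha K_2^2$. Suppose $Q(\xi)>0$ for every nonzero $\xi\in N$. Then (5) holds, and there is $c>0$ such that*

$$Q^*(h)\ge c\min_{t\in\mathbb R}\|h-ti\hat v\|_2^2\qquad\text{for all }h\in L^2.$$

*Proof.* We first check that $Q$ is coercive on $N$. With $D=\nabla-i\rho A_0$,

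$$Q(\eta,a)=\gamma\|D\eta-i\rho a\phi_0\|_2^2-2\gamma\langle D\phi_0,i\rho a\eta\rangle+\langle(K-M)\eta,\eta\rangle+\tfrac1{4\pi}\|\operatorname{curl}a\|_{2,\Omega_1}^2.$$

By (7), the expression

$$\|(\eta,a)\|_N^2=\gamma\|\nabla\eta\|_2^2+\|\eta\|_2^2+\tfrac1{4\pi}\|\operatorname{curl}a\|_{2,\Omega_1}^2+\|a\|_{2,\Omega_1}^2$$

defines an equivalent norm on $N$. Each term of $q=Q-\|\cdot\|_N^2$ has bounded coefficients and an undifferentiated factor, so $q$ is weakly sequentially continuous by Rellich's theorem. If $\|\xi_n\|_N=1$ and $Q(\xi_n)\to0$, a weak subsequential limit $\xi\in N$ has $q(\xi)=-1$. Then $\xi\ne0$ and $Q(\xi)\le0$, a contradiction. Hence $Q$ is coercive on $N$, and (6) holds for small $\xi\in N$.

Next let $(\phi,A)\to(\phi_0,A_0)$ in $X$. Let $\nabla\chi$, with $\chi$ of mean zero, be the $L^2$ projection of $A_0-A$ onto $\nabla W^{1,2}(\Omega_1)$. The field $a=A+\nabla\chi-A_0$ is divergence free and tangent to the boundary, with

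$$\|a\|_2\le\|A-A_0\|_2,\qquad\operatorname{curl}a=\operatorname{curl}(A-A_0).$$

By (7), $a\to0$ in $W^{1,2}$. Thus $\chi\to0$ in $W^{2,2}\subset L^\infty\cap W^{1,4}$, and $\psi=e^{i\rho\chi}\phi\to\phi_0$ in $H$.

Put $\theta=\arg\int_\Omega\bar\phi_0\psi\,dx$, or $\theta=0$ if $\phi_0=0$. Then $\theta\to0$, and $(e^{-i\theta}\psi-\phi_0,a)$ lies in $N$ and tends to zero. By gauge invariance, $\tilde J\ge J_0$ on a full neighborhood of $(\phi_0,A_0)$ in $X$. Now (5) follows exactly as in item (v).

Finally, $Li\phi_0=Mi\phi_0=i\hat v$, so $(M^{-1}-R)i\hat v=0$ and $Q^*(h)=Q^*(h-ti\hat v)$ for all real $t$. Choose $t$ so that $\eta=R(h-ti\hat v)=Rh-ti\phi_0$ is orthogonal to $i\phi_0$. Then $(\eta,0)\in N$, and (4) gives $Q^*(h)\ge c\|h-ti\hat v\|_2^2$, again as in item (v). ∎

**Remark 4.2.** The hypothesis of Theorem 4.1 can be met. For $B_0=0$, take $\phi_0=\sqrt\beta$ and $A_0=0$. Writing $\eta=\eta_1+i\eta_2$, we have

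$$Q(\eta,a)=\gamma\|\nabla\eta_1\|_2^2+4\alpha\beta\|\eta_1\|_2^2+\gamma\|\nabla\eta_2-\rho\sqrt\beta\,a\|_2^2+\tfrac1{4\pi}\|\operatorname{curl}a\|_{2,\Omega_1}^2.$$

Suppose this vanishes at $(\eta,a)\in N$. Then $\eta_1=0$, and $a$ is a gradient on the convex set $\Omega_1$. Since $a$ is also orthogonal to all gradients, $a=0$. Thus $\eta_2$ is a constant of mean zero, and $(\eta,a)=0$.

## References

1. C. Amrouche, C. Bernardi, M. Dauge and V. Girault, Vector potentials in three-dimensional non-smooth domains, *Math. Methods Appl. Sci.* 21 (1998), 823–864.
2. G. Auchmuty, Duality for non-convex variational principles, *J. Differential Equations* 50 (1983), 80–145.
3. W. R. Bielski and J. J. Telega, A contribution to contact problems for a class of solids and structures, *Arch. Mech.* 37 (1985), 303–320.
4. F. S. Botelho, On duality principles for non-convex optimization with applications to superconductivity and some existence results for a model in non-linear elasticity, arXiv:2008.00232.
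5. F. S. Botelho, On general duality principles for non-convex variational optimization with applications to the Ginzburg–Landau system in superconductivity, arXiv:1804.06283.
6. C. Döding, On second-order optimality in the high-$\kappa$ regime of the Ginzburg–Landau model, arXiv:2603.20039.
7. I. Ekeland, Legendre duality in nonconvex optimization and calculus of variations, *SIAM J. Control Optim.* 15 (1977), 905–934.
8. D. Y. Gao and G. Strang, Geometric nonlinearity: potential energy, complementary energy, and the gap function, *Quart. Appl. Math.* 47 (1989), 487–504.
9. D. Zhang, Hidden critical and Morse equivalence behind duality, and interconnections among hypergraph $p$-Laplacians, zonotope, eigenproblems and Cheeger constants, arXiv:2606.27004.
10. W. Prager and J. L. Synge, Approximations in elasticity based on the concept of function space, *Quart. Appl. Math.* 5 (1947), 241–269.
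11. J. F. Toland, A duality principle for non-convex optimisation and the calculus of variations, *Arch. Rational Mech. Anal.* 71 (1979), 41–61.
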